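# The Price of Credit Assignment: Optimal Oracle-Efficient Contextual Combinatorial Bandits with Arbitrary Linear Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial bandits with general function approximation, where the learner selects a set of arms and observes a prescribed linear function of the arm rewards, such as every selected reward, their sum, or a difference. Under semi-bandit feedback, optimal regret is attained by a reduction to ordinary regression on (context, arm, label) examples. Existing reductions for aggregated feedback instead assume an oracle that fits sums of predictions, which leaves credit assignment to the oracle.

In this work, we determine the optimal regret of reductions to ordinary regression for every action set and every linear feedback. For horizon $T$ and a realizable class $\mathcal F$, it is either zero or $\Theta(T^\alpha(\log|\mathcal F|)^{1-\alpha})$, where $\alpha\in\{\frac12,\frac35,\frac23,\frac34,\frac45,1\}$ is given by an explicit linear-algebraic test. When only the total reward is observed, $\alpha=3/5$ for unordered slates and $\alpha=3/4$ for ordered slates and paths, although $\sqrt T$ regret is statistically attainable. Our algorithm, CreditCB, needs only a weighted least-squares oracle, online or offline. Our lower bounds allow $|\mathcal F|^{\Omega(1)}$ calls to empirical risk minimization with arbitrary per-example losses.

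## 1 Introduction

Contextual combinatorial bandits model repeated decisions that are assembled from parts. The learner sees a context, selects a feasible subset of $A$ arms, and collects the sum of their rewards. What it learns about each part depends on the application. A navigation service may record the duration of every road segment or only that of the trip. A recommender may see the response to every item or only the revenue of the page.

We describe the feedback by a matrix $M_s$ for each action $s\in\mathcal S\subseteq\{0,1\}^A$: playing $s$ reveals $M_sr_t$, where $r_t$ is the vector of arm rewards. The mean rewards are given by an unknown member of a class $\mathcal F$. This class is too large to enumerate, so efficient algorithms access it through a regression oracle.

For semi-bandit feedback and actions of size at most $m$, Qin and Zhang (2026a) obtain the minimax regret $\tilde O(\sqrt{mAT\log|\mathcal F|})$. Their oracle is *per-arm*: each training example concerns one context and one arm. When only the total reward is observed, known algorithms have regret $O(m\sqrt{AT\log|\mathcal F|})$, which suggests that aggregation costs at most $\sqrt m$.

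Those algorithms, however, need an oracle for the class of sums $(x,s)\mapsto\sum_a s(a)f(x,a)$, and a regression routine for $\mathcal F$ does not supply one. The difficulty appears in the experiments of Qin and Zhang, where the aggregated baseline is implemented by summing features and performs poorly with regression trees. We ask what can be achieved with a per-arm oracle alone.

**Our contributions.** We answer this question for every action set and every linear feedback.

- **A complete classification.** The optimal regret is zero or $\Theta(T^\alpha(\log|\mathcal F|)^{1-\alpha})$ for one of six exponents $\alpha$ (Theorems 1 and 4). Every exponent occurs. The constants depend only on the action set and feedback.
- **A sharp worst-case rate for total-reward feedback.** Over action sets spanning $d$ dimensions, the rate is $\Theta(m\sqrt d\,T^{3/4}(\log|\mathcal F|)^{1/4})$, with absolute constants (Theorems 2 and 5). On the hard action set, total-reward and semi-bandit feedback have the same statistical rate up to logarithms.
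- **Robustness to the oracle.** Weighted least squares attains these exponents, online for adversarial contexts and offline for i.i.d. data (Theorem 3). No other per-example loss improves them.

**Table 1.** Exponent of $T$ in the regret. The examples are defined in Section 3. Every entry of the last column is tight.

| Action set and feedback | Unrestricted access to $\mathcal F$ | Per-arm oracles |
|---|---|---|
| Any action set, semi-bandit | 1/2 | 1/2 (Qin and Zhang, 2026a) |
| Unordered $m$-sets, total reward | 1/2 | **3/5** |
| Ordered slates or paths, total reward | 1/2 | **3/4** |
| Pairwise comparisons | 1/2 | **3/4** |
| Paid labels | 2/3 | 2/3 |
| Paid comparisons | 2/3 | **4/5** |

## 2 Related Work

**Reductions to regression.** Foster and Rakhlin (2020) reduce contextual bandits to online regression using inverse gap weighting (Abe and Long, 1999). Simchi-Levi and Xu (2022) and Qin and Zhang (2026b) use offline regression. Qin and Zhang (2026a) and Yin et al. (2026) treat semi-bandits with per-arm oracles. The algorithms of Foster et al. (2020) and Zhu et al. (2022) cover total-reward feedback but regress on sums. We reuse their exploration distributions with a different estimation step.

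**Partial monitoring.** Without computational restrictions, finite partial monitoring games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Kirschner et al. (2020) prove this for the linear feedback model of Lin et al. (2014). Balagopalan et al. (2026) study efficient contextual partial monitoring with general function approximation. We borrow the neighborhood structure from this literature. Per-arm oracles split each of the classes $\sqrt T$ and $T^{2/3}$ according to whether individual arm rewards can be identified.

**Process and outcome supervision.** Jia et al. (2025) show that, under coverage assumptions, outcome rewards are statistically as useful as per-step rewards up to polynomial factors in the horizon. They suggest that any remaining gap is algorithmic, and their estimator regresses on sums. Our results quantify such a gap for reductions to per-step regression, already on paths with two steps.

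**Computational lower bounds.** Hazan and Koren (2016) prove oracle lower bounds for online learning, and Golowich et al. (2024) separate reinforcement learning from regression cryptographically. Closer to our setting is the gap between fast and slow rates in aggregation (Tsybakov, 2003) and sparse regression (Zhang et al., 2014). Our proof uses the rectangle and direct-sum arguments of communication complexity (Bar-Yossef et al., 2004), and is related to lower bounds for detecting correlations (Dagan and Shamir, 2018). The additional difficulty here is that the learner adaptively collects data about the hidden object.

## 3 Preliminaries

**Basic notations.** Let $\mathbf 1_a$ be the $a$-th basis vector of $\mathbb R^A$, and write $f(x)$ for $(f(x,a))_{a\in[A]}$. The *identifiable part* of a subspace $H\subseteq\mathbb R^A$ is
$$\mathrm{id}(H)=\mathrm{span}\{\mathbf 1_a:\mathbf 1_a\in H\}.$$
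Logarithms are natural. Constants hidden by $\lesssim$ and $O(\cdot)$ may depend on the action set and feedback, except in Theorems 2 and 5 and their proofs, where they are absolute.

**Contextual combinatorial bandits with linear feedback.** A *game* consists of a nonempty set $\mathcal S\subseteq\{0,1\}^A$ and real matrices $(M_s)_{s\in\mathcal S}$ with $A$ columns. Let $V_s$ be the row space of $M_s$, and put
$$W=\sum_{s\in\mathcal S}V_s,\qquad m=\max_{s\in\mathcal S}\|s\|_1,\qquad d=\dim\mathrm{span}(\mathcal S).$$
Semi-bandit feedback is $M_s=\mathrm{diag}(s)$, and total-reward feedback is $M_s=s^\top$.

**Assumption 1 (Realizability).** The mean reward function $f^\star$ belongs to a class $\mathcal F$ of functions $\mathcal X\times[A]\to[0,1]$.

**Interaction protocol.** In each round $t=1,\dots,T$:

1. The environment reveals a context $x_t$. It draws a hidden vector $r_t\in[0,1]^A$ whose mean, given $x_t$ and the past, is $f^\star(x_t)$.
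2. The learner plays $s_t\in\mathcal S$ and observes $o_t=M_{s_t}r_t$.

The regret is $\mathrm{Reg}(T)=\sum_t\max_{s\in\mathcal S}\langle f^\star(x_t),s-s_t\rangle$.

**Running examples.** The first three action sets are those of Qin and Zhang (2026a), here with total-reward feedback.

- *Unordered $m$-sets:* all subsets of size $m$, where $2\le m<A$.
- *Ordered slates:* all assignments of distinct items to $m\ge2$ positions. Arms are item–position pairs.
- *Paths:* all source–terminal paths in a directed acyclic graph with no direct source–terminal edge. We assume that no single path is always optimal.
- *Pairwise comparisons:* the learner selects two of $A\ge3$ arms and sees the difference of their rewards.
- *Paid labels and paid comparisons:* $\mathcal S=\{\mathbf 1_1,\mathbf 1_2,0\}$ and only the empty action gives feedback. It reveals both rewards or their difference, respectively.

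**Online regression oracle.** A *batch* consists of a context, weights $w\in\mathbb R_+^A$ and labels $y\in\mathbb R^A$. Its loss is $\ell(\theta)=\sum_aw(a)(\theta(a)-y(a))^2$. The batch is *normalized* if $\ell\le1$ on $[0,1]^A$.

**Assumption 2.** Before batch $t$, the oracle outputs a predictor $\hat f_t$ with values in $[0,1]$. For every sequence of normalized batches and every $f\in\mathcal F$,
$$\sum_t\ell_t(\hat f_t(x_t))-\sum_t\ell_t(f(x_t))\le L .$$

A normalized loss satisfies $(\ell')^2\le2\ell''$ along every line in the cube, so $\exp(-\ell/2)$ is concave. Exponential weights therefore gives $L=2\log|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006). The batches of Qin and Zhang (2026a) correspond to weights $1/m$ and labels in $[0,1]$. We also need large labels with correspondingly small weights.

**The exponent of a game.** An action is *essential* if it is the only maximizer of $\langle\theta,\cdot\rangle$ over $\mathcal S$ for some $\theta\in(0,1)^A$. Two actions are *neighbors* if they are the only two maximizers for some such $\theta$. By perturbing $\theta$, we see that neighbors are essential and that every $\theta\in[0,1]^A$ has an essential maximizer.

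Let $\mathcal E$ be the set of neighbor pairs and $K=|\mathcal E|$. If $K=0$, Lemma 2 shows that one action is always optimal, so zero regret is attainable. We assume $K\ge1$ from now on.

For $e=\{s,s'\}\in\mathcal E$, let $v_e=s-s'$ and $V_e=V_s+V_{s'}$. Label the following increasing chain of subspaces:
$$\underbrace{\mathrm{id}(V_e)}_{1/2}\subseteq\underbrace{V_e\cap\mathrm{id}(W)}_{3/5}\subseteq\underbrace{\mathrm{id}(W)}_{2/3}\subseteq\underbrace{V_e+\mathrm{id}(W)}_{3/4}\subseteq\underbrace{W}_{4/5}\subseteq\underbrace{\mathbb R^A}_{1}.\tag{1}$$

**Definition 1.** The label of $e$ is that of the first subspace in (1) containing $v_e$. The *exponent* $\alpha$ of the game is the largest label of a neighbor pair.

## 4 Proposed Algorithm

CreditCB turns aggregated observations into per-arm examples. A *probe* of a vector $u$ with $\|u\|_1\le1$ plays a possibly random action and computes from its feedback an unbiased estimate $z$ of $\langle f^\star(x_t),u\rangle$. It has *range* $b\ge1$ if $|z-\langle\theta,u\rangle|\le b$ for all $\theta\in[0,1]^A$.

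Any such $u$ of the form $\sum_{s\in B}M_s^\top\lambda_s$ can be probed using only actions in $B$: play a uniform $s\in B$ and set $z=|B|\langle\lambda_s,o_t\rangle$.

Given the prediction $\hat\theta=\hat f_t(x_t)$ and a step size $\eta\in(0,1]$, we form the batch
$$w(a)=\frac{\eta^2|u(a)|}{4},\qquad y(a)=\hat\theta(a)+\mathrm{sign}(u(a))\,\frac{z-\langle\hat\theta,u\rangle}{b\eta}.\tag{2}$$
Every participating arm receives the shared residual, as in gradient boosting (Friedman, 2001), but amplified by $1/\eta$.

**Mode 1: arbitrary feedback.** Suppose $\alpha<1$ and set $\varepsilon=(L/T)^{1-\alpha}$. Each pair $e$ has a list $\mathcal P_e$ of probes that use only its two actions. A global list $\mathcal P_0$ may use all actions. Definition 1 guarantees that the following probes exist.

| $\alpha$ | $\mathcal P_e$ | $\mathcal P_0$ | $\eta$ |
|---|---|---|---|
| 1/2 | $\mathbf 1_a$ for $a\in\mathrm{supp}(v_e)$ | empty | 1 |
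| 3/5 | $v_e$ | all $\mathbf 1_a\in W$ | $b^{-1}\sqrt{\varepsilon/(2A)}$ |
| 2/3 | empty | all $\mathbf 1_a\in W$ | 1 |
| 3/4 | $u_e$ | all $\mathbf 1_a\in W$ | $\varepsilon^2$ |
| 4/5 | empty | all $v_e$ | $\varepsilon^2$ |

Here $u_e\in V_e$ is chosen so that $v_e-u_e\in\mathrm{id}(W)$, and $b$ is a common range for all listed probes. Probes listed as $\mathbf 1_a$ are *simple* and use step size $1/b$. The others are *compound*. They are scaled to have $\ell_1$ norm at most one and use step size $\eta$.

**Mode 2: total-reward feedback.** To obtain explicit dependence on the dimensions, we use the log-determinant rule of Foster et al. (2020):
$$p_t\in\arg\max_p\ \mathbb E_{s\sim p}\langle\hat\theta,s\rangle+\gamma^{-1}\log\det\Sigma_p .\tag{3}$$
The maximum is over distributions on $\mathcal S$, and $\Sigma_p=\mathbb E_{s\sim p}[ss^\top]$ is viewed as an operator on $\mathrm{span}(\mathcal S)$.

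> **Algorithm 1: CreditCB.** In each round $t$:
>
> 1. Observe $x_t$ and obtain $\hat\theta=\hat f_t(x_t)$.
> 2. *Mode 1.* Let $\hat s$ be an essential maximizer for $\hat\theta$. Put $\Delta(s)=\langle\hat\theta,\hat s-s\rangle$ and $\Delta_e=\max_{s\in e}\Delta(s)$. Select at most one list: $\mathcal P_e$ with probability $p_e=1/(2K+\Delta_e/\varepsilon)$, or $\mathcal P_0$ with probability $\varepsilon/2$. Execute a uniformly random probe from it. If no list or an empty list is selected, play $\hat s$ and skip step 4.
> 3. *Mode 2.* Play $s_t\sim p_t$ from (3). Treat this as a compound probe with $u=s_t/m$, $z=o_t/m$ and $b=1$.
> 4. Send the batch (2) to the oracle.

### 4.1 Regret Analysis of CreditCB

**Theorem 1 (Every game).** Under Assumptions 1 and 2 with $1\le L\le T$, Mode 1 satisfies
$$\mathbb E[\mathrm{Reg}(T)]\lesssim T^\alpha L^{1-\alpha}.$$

For $\alpha=1$, every learner satisfies this bound. As in the classical classification, the constant depends on the game, and it can be exponential in $A$. The next theorem avoids this for total-reward feedback.

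**Theorem 2 (Total-reward feedback).** Under the same assumptions, Mode 2 with suitable $\eta$ and $\gamma$ satisfies, for every action set,
$$\mathbb E[\mathrm{Reg}(T)]\le4m\sqrt d\;T^{3/4}L^{1/4}.$$
For unordered $m$-sets, mixing Mode 2 with simple probes gives expected regret $O(m^{6/5}A^{3/5}T^{3/5}L^{2/5})$.

Solving (3) may require enumerating $\mathcal S$. Given linear optimization over $\mathcal S$, the exploration rule of Zhu et al. (2022) makes both algorithms of Theorem 2 polynomial-time, at the cost of a factor $O(\sqrt d)$ in regret (Appendix B). Appendix E computes the exponents of the running examples.

**Extension: an offline oracle.** An offline weighted least-squares oracle returns a minimizer of $\sum_iw_i(f(x_i,a_i)-y_i)^2$ over $\mathcal F$, for $w_i\ge0$ and real $y_i$.

**Theorem 3.** Suppose Assumption 1 holds, $3\le|\mathcal F|<\infty$, and the pairs $(x_t,r_t)$ are i.i.d. An epoch-based version of Mode 1 makes $O(T)$ calls to this oracle and $O(T^2)$ function evaluations, and has expected regret $O(T^\alpha(\log|\mathcal F|)^{1-\alpha})$.

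### 4.2 Proof sketch of Theorem 1

The following lemma describes what a per-arm oracle learns from an aggregated observation.

**Lemma 1.** The batch (2) is normalized. With $h=f^\star(x_t)-\hat\theta$, conditionally on the past, the context and the chosen probe,
$$\mathbb E\big[\ell(\hat\theta)-\ell(f^\star(x_t))\big]=\frac{\eta}{2b}\langle h,u\rangle^2-\frac{\eta^2}{4}\sum_a|u(a)|h(a)^2 .$$

*Proof.* On the cube, $|\theta(a)-y(a)|\le2/\eta$, so $\ell\le\|u\|_1\le1$. The loss difference equals $\sum_aw(a)\big[2h(a)(y(a)-\hat\theta(a))-h(a)^2\big]$. Substitute (2) and use $\mathbb E[z]-\langle\hat\theta,u\rangle=\langle h,u\rangle$. ∎

The first term is the error relevant to decisions. The second is a penalty that also counts errors which cancel in the sum. For a simple probe nothing cancels, and the cumulative squared error is $O(L)$. For compound probes, bounding the penalty by $\eta^2$ gives cumulative error $O(\sqrt{LT})$ and regret of order $T^{3/4}$.

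If the arms can be identified by costly actions, there is an intermediate option. Probing them at rate $\varepsilon$ offsets the penalty for $\eta\asymp\sqrt\varepsilon$. The regret is then of order $\varepsilon T+(TL/\sqrt\varepsilon)^{1/2}$, which is minimized at order $T^{3/5}L^{2/5}$. Appendix A gives the proof.

## 5 Lower Bound

We prove the lower bounds against learners with more access than CreditCB uses.

**Definition 2.** A *per-arm learner* knows the game, the horizon, the context distribution and a bound $N\ge|\mathcal F|$. It has unlimited computation, but accesses $\mathcal F$ only through the following calls, on inputs of its choice.

- **Online regression.** Update, or request a prediction at one pair $(x,a)$ from, any of arbitrarily many oracles satisfying Assumption 2 with $L=3\log N$.
- **Empirical risk minimization.** Given pairs $(x_i,a_i)$ and arbitrary functions $\psi_i:[0,1]\to\mathbb R$, obtain the name of a minimizer of $\sum_i\psi_i(f(x_i,a_i))$ over $\mathcal F$.
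- **Evaluation.** Obtain $f(x,a)$ for a named $f$.

An *instance* consists of a class of size at most $N$, a realizable environment with i.i.d. rounds, and a valid implementation of these oracles.

**Theorem 4 (Every game).** For every game with exponent $\alpha$, there are $c,N_0>0$ with the following property. Let $N\ge N_0$ and $\log N\le T\le N^{1/(4A)}$. Every per-arm learner making at most $N^{1/(4A)}$ calls has an instance on which
$$\mathbb E[\mathrm{Reg}(T)]\ge c\,T^\alpha(\log N)^{1-\alpha}.$$

**Theorem 5 (Total-reward feedback).** There are absolute constants $c,N_0>0$ with the following property. Let $\mathcal S$ consist of $d\ge2$ disjoint paths of even length $m\ge2$, with total-reward feedback. Let $N\ge N_0$, $md\le N^{1/8}$ and $d^2\log N\le T\le N^{1/8}$. Every per-arm learner making at most $N^{1/8}$ calls has an instance on which
$$\mathbb E[\mathrm{Reg}(T)]\ge c\,m\sqrt d\;T^{3/4}(\log N)^{1/4}.$$

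The construction (Appendix D) adds large context-dependent terms to the arm means, and these terms cancel in the feedback. A reward gap $\varepsilon$ then gives information of order $\varepsilon^2$ about the arms jointly, but only $\varepsilon^4$ about any one arm. We hide each arm's reward function in a list of identically distributed decoys. The main lemma shows that the oracles do not help until the data carry $\Omega(\log N)$ information about a *single* list.

**Minimax optimality.** For large $N$ and $3\log N\le T\le N^{1/(9A)}$, the algorithms of Theorems 1 and 3 fit within the budget of Theorem 4. Hence the minimax regret of per-arm learners with this budget is
$$\Theta\big(T^\alpha(\log N)^{1-\alpha}\big).$$
For larger $T$, the class can be enumerated in time polynomial in $T$.

In Theorem 5 we have $m\sqrt d=\sqrt{mA}$. An oracle for sums gives regret $O(\sqrt{mAT\log N})$ on this action set, which matches the semi-bandit lower bound of Qin and Zhang (2026a) up to logarithms. The extra factor $(T/\log N)^{1/4}$ is therefore computational.

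These are oracle lower bounds. They do not apply to methods that optimize a summed loss through a model's parameters, or that optimize directly over policies.

## A Regret Guarantee of CreditCB in Mode 1

### A.1 From regret to estimation error

The first lemma is a version of the monotone path argument in partial monitoring (Lattimore and Szepesvári, 2019).

**Lemma 2.** Let $\hat s$ be an essential maximizer for $\theta\in[0,1]^A$, and let $s$ be essential. There are distinct actions $\hat s=s_0,\dots,s_k=s$ such that consecutive actions are neighbors and $\langle\theta,s_i\rangle$ is nonincreasing.

*Proof.* Let $O_s\subseteq(0,1)^A$ be the open set on which $s$ is the only maximizer. Mixing $\theta$ with a point of $O_{\hat s}$ shows that $\theta$ lies in the closure of $O_{\hat s}$. Choose $\theta'\in O_{\hat s}$ near $\theta$ at which no two actions tie.

No three 0/1 vectors are collinear, so three given actions tie on a subspace of codimension two. The points $\theta''$ for which the segment $[\theta',\theta'']$ meets this subspace lie in a hyperplane. We can therefore choose $\theta''\in O_s$ with no triple tie on the segment.

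The optimal value along the segment is convex and piecewise linear. Its pieces belong to distinct actions, and exactly two actions are optimal at each breakpoint. The slopes increase, so the intercepts $\langle\theta',s_i\rangle$ decrease. As $\theta'\to\theta$, one of the finitely many action sequences recurs, and it has the required properties. ∎

**Lemma 3.** In round $t$, let $h_t=f^\star(x_t)-\hat\theta$ and $D_t=\sum_ep_e\langle h_t,v_e\rangle^2$. The conditional expected regret of the round is at most $(A/2+6K)\varepsilon+KD_t/(2\varepsilon)$.

*Proof.* Let $s$ be essential. Lemma 2 joins $\hat s$ to $s$ by at most $K$ distinct pairs, each with $\Delta_e\le\Delta(s)$. By Cauchy–Schwarz and AM–GM,
$$|\langle h_t,s-\hat s\rangle|\le\sqrt{K\big(2K+\Delta(s)/\varepsilon\big)D_t}\le\Delta(s)+X,\qquad X=2K\varepsilon+\frac{KD_t}{4\varepsilon}.$$
For an essential optimal action $s^\star$, it follows that
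$$\langle f^\star(x_t),s^\star-s\rangle=\Delta(s)-\Delta(s^\star)+\langle h_t,s^\star-\hat s\rangle-\langle h_t,s-\hat s\rangle\le2\Delta(s)+2X.$$
Global probes contribute at most $A\varepsilon/2$. All other plays are essential, and $\sum_ep_e\Delta_e\le K\varepsilon$. Adding these bounds proves the lemma. ∎

### A.2 Proof of Theorem 1

Let $u_t$ be the vector probed in round $t$, and define
$$\mathsf{Sim}=\mathbb E\!\!\sum_{t\text{ simple}}\!\!\langle h_t,u_t\rangle^2,\qquad \mathsf{Com}=\mathbb E\!\!\!\sum_{t\text{ compound}}\!\!\!\langle h_t,u_t\rangle^2,\qquad \mathsf{Pen}=\mathbb E\!\!\!\sum_{t\text{ compound}}\sum_a|u_t(a)|h_t(a)^2.$$
In Lemma 1, a simple probe contributes $\langle h_t,u_t\rangle^2/(4b^2)$. Summing over rounds and applying Assumption 2 to $f^\star$ gives
$$\mathsf{Sim}+\eta\,\mathsf{Com}\le O(L)+b^2\eta^2\,\mathsf{Pen}.\tag{4}$$

We claim that $\mathcal D:=\mathbb E\sum_tD_t\lesssim\varepsilon^2T$. Recall that $L=\varepsilon^{1/(1-\alpha)}T$. When $\mathcal P_0$ consists of all $\mathbf 1_a\in W$, we also have
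$$\mathsf{Sim}\ge\frac{\varepsilon}{2A}\,\mathbb E\sum_t\sum_{a:\mathbf 1_a\in W}h_t(a)^2.\tag{5}$$

- **$\alpha=1/2$.** Here $\mathsf{Pen}=0$. Cauchy–Schwarz on the support of each $v_e$ gives $\mathcal D\lesssim\mathsf{Sim}\lesssim L=\varepsilon^2T$.
- **$\alpha=3/5$.** Each $v_e$ lies in $\mathrm{id}(W)$, so (5) and the choice of $\eta$ give $b^2\eta^2\mathsf{Pen}\le\mathsf{Sim}$. Hence $\mathcal D\lesssim\mathsf{Com}\lesssim L/\sqrt\varepsilon=\varepsilon^2T$.
- **$\alpha=2/3$.** Here $\mathsf{Pen}=0$, and (5) gives $\mathcal D\lesssim\mathsf{Sim}/\varepsilon\lesssim L/\varepsilon=\varepsilon^2T$.
- **$\alpha=3/4$.** Since $\mathsf{Pen}\le T$, the right side of (4) is $O(\varepsilon^4T)$. Writing $v_e=u_e+(v_e-u_e)$ and using (5) gives $\mathcal D\lesssim\mathsf{Com}+\mathsf{Sim}/\varepsilon\lesssim\varepsilon^2T$.
- **$\alpha=4/5$.** Since $\mathsf{Pen}\le\varepsilon T$, the right side of (4) is $O(\varepsilon^5T)$. Hence $\mathcal D\lesssim\mathsf{Com}/\varepsilon\lesssim\varepsilon^2T$.

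Lemma 3 now bounds the expected regret by $O(\varepsilon T)=O(T^\alpha L^{1-\alpha})$. ∎

**Unrestricted access.** A learner that enumerates $\mathcal F$ can run exponential weights on the loss $(\langle f(x_t),u_t\rangle-z_t)^2/b^2$. This gives $\mathsf{Com}\le2b^2\log|\mathcal F|$, with no penalty term. By Lemma 3, local probes of $v_e$ then give exponent $1/2$ when every $v_e\in V_e$, and global probes give $2/3$ when every $v_e\in W$. This is the middle column of Table 1.

## B Regret Guarantee of CreditCB in Mode 2

*Proof of Theorem 2.* Let $p$ solve (3), with mean $\bar p$. First-order optimality gives
$$\langle\hat\theta,s-\bar p\rangle+\gamma^{-1}s^\top\Sigma_p^{-1}s\le d/\gamma\qquad\text{for all }s\in\mathcal S.$$
Put $E_t=\mathbb E_{s\sim p}\langle h_t,s\rangle^2$. By Cauchy–Schwarz and AM–GM, $\langle h_t,s\rangle\le\gamma^{-1}s^\top\Sigma_p^{-1}s+\gamma E_t/4$ and $|\langle h_t,\bar p\rangle|\le\gamma^{-1}+\gamma E_t/4$. Therefore
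$$\max_s\langle f^\star(x_t),s-\bar p\rangle\le\frac{d+1}{\gamma}+\frac\gamma2E_t.\tag{6}$$
Take $\eta=\sqrt{L/T}$. Lemma 1 and Assumption 2 give
$$\mathbb E\sum_tE_t\le m^2\,\frac{4L+\eta^2T}{2\eta}=\frac52m^2\sqrt{LT}.$$
Summing (6) and optimizing $\gamma$ bounds the regret by $m\sqrt{5(d+1)}\,T^{3/4}L^{1/4}$, which proves the first claim.

For $m$-sets, fix an arm $a$ and a set $B\ni a$ of size $m+1$. Writing $\mathbf 1_C$ for the indicator of a set $C$,
$$\mathbf 1_a=\frac1m\sum_{a'\in B}\mathbf 1_{B\setminus\{a'\}}-\mathbf 1_{B\setminus\{a\}}.$$
After collecting terms, the coefficients have absolute sum at most two. Sampling actions in proportion to their absolute coefficients gives a probe of $\mathbf 1_a$ with range $3m$.

With probability $\rho$, probe a uniformly random arm with step size $1/(3m)$. Otherwise use Mode 2 with $\eta^2=\rho/(9Am)$. In Lemma 1, the simple probes contribute $\rho\|h_t\|_2^2/(36Am^2)$ per round. This offsets the compound penalty, which is at most $\eta^2\|h_t\|_2^2/(4m)$. Hence $(1-\rho)\,\mathbb E\sum_tE_t\le2m^2L/\eta$, and (6) gives
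$$\mathbb E[\mathrm{Reg}(T)]\lesssim\rho mT+m\sqrt{ATL}\,(Am/\rho)^{1/4}.$$
Take $\rho=(A^3mL^2/T^2)^{1/5}$. If this exceeds one, the claimed bound is trivial. ∎

**Computation.** Only (6) was used about the exploration rule. SpannerIGW (Zhu et al., 2022, Section 4) finds a distribution satisfying (6) with $O(d^2)$ in place of $d+1$, in polynomial time given linear optimization over $\mathcal S$. Substituting it multiplies both bounds by at most $O(\sqrt d)$.

## C An Offline Oracle-efficient Variant

Let $L=\log|\mathcal F|$. Epoch $k$ has $n=2^k$ rounds. It explores as in Mode 1, with a fixed predictor $\hat f_k$ and $\varepsilon_k=\min\{1,(L/n)^{1-\alpha}\}$. We start from $\hat f_1=0$.

At the end of the epoch, for a distribution $\mu$ on $\mathcal F$ with mean $\bar f_\mu$, define
$$\Phi(\mu)=\sum_{t\text{ simple}}\mathbb E_{f\sim\mu}\big(\langle f(x_t),u_t\rangle-z_t\big)^2+\eta\sum_{t\text{ compound}}\big(\langle\bar f_\mu(x_t),u_t\rangle-z_t\big)^2 .$$
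Combining an average loss with the loss of an average is an idea from Q-aggregation (Dai et al., 2012). We find $\mu$ with $\Phi(\mu)\le\min\Phi+2$ and set $\hat f_{k+1}=\bar f_\mu$.

*Proof of Theorem 3.*

**Computation.** Add $(An)^{-1}\sum_t\mathbb E_{f\sim\mu}\|f(x_t)\|_2^2\in[0,1]$ to $\Phi$ and run Frank–Wolfe. Each step minimizes over $\mathcal F$ a sum of quadratics in the individual values $f(x_t,a)$, all with positive leading coefficients. Completing squares makes this one oracle call. The objective is convex, with second derivative at most $2n$ along every chord of the simplex. Its error after $j$ steps is thus at most $4n/(j+2)$ (Jaggi, 2013, Theorem 1), and $4n$ steps suffice. Each prediction then averages $O(n)$ functions.

**Estimation.** Condition on earlier epochs. For $f,f'\in\mathcal F$ and one round, let
$$G=\kappa\,\langle f(x)-f^\star(x),u\rangle\,\big(\langle g(x)+f^\star(x),u\rangle-2z\big).$$
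Here $(\kappa,g)=(1,f)$ for a simple probe and $(\kappa,g)=(\eta,f')$ for a compound probe. Set $G=0$ if there is no probe. Then $|G|\le2b\kappa|\langle f(x)-f^\star(x),u\rangle|\le2b$.

Take $\lambda=1/(8b^2)$. Since $\exp(-y)\le1-y+y^2$ for $|y|\le1$, the exponential moment bound over all pairs gives
$$\mathbb E\max_{f,f'}\Big[n\,\mathbb EG-n\lambda\,\mathbb EG^2-\sum_tG_t\Big]\le 2L/\lambda.\tag{7}$$

Redefine $\mathsf{Sim}$, $\mathsf{Com}$ and $\mathsf{Pen}$ as $n$ times their expected values on a fresh round of the epoch. Use the error $f^\star-\bar f_\mu$ in $\mathsf{Com}$. Use $f^\star-f$, averaged over $f\sim\mu$, in the other two.

Average the bracket in (7) over independent $f,f'\sim\mu$ and over the data. The first term becomes $\mathsf{Sim}+\eta\,\mathsf{Com}$. The subtracted second term is at most $(\mathsf{Sim}+\eta^2\mathsf{Pen})/2$, by Cauchy–Schwarz. The average of $\sum_tG_t$ over $f,f'$ is $\Phi(\mu)-\Phi(\delta_{f^\star})\le2$. Thus (4) holds.

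Inequality (5) holds for each $f$ separately, and Jensen's inequality bounds squared errors of $\bar f_\mu$ by their averages under $\mu$. The five cases of Appendix A.2 therefore give
$$\mathbb E\,D_k(x)\lesssim\varepsilon_k^2,\qquad D_k(x):=\sum_ep_e(x)\langle f^\star(x)-\hat f_{k+1}(x),v_e\rangle^2,$$
where $p_e(x)$ are the probabilities of epoch $k$. When $\varepsilon_k=1$, this bound is trivial.

**Regret.** We use an induction over epochs in the manner of Simchi-Levi and Xu (2022) and Qin and Zhang (2026b). Fix $x$, and let $\Delta^\star$ and $\Delta_k$ be the action gaps under $f^\star(x)$ and $\hat f_k(x)$. Let $Z_k\ge0$ be the least number such that, for all essential $s$,
$$\Delta_k(s)\le2\Delta^\star(s)+Z_k,\qquad\Delta^\star(s)\le2\Delta_k(s)+Z_k.$$
Apply Lemma 2 to $f^\star(x)$, joining an essential optimal action $s^\star$ to $s$. Each pair on the path has $1/p_e\le2K+(2\Delta^\star(s)+Z_k)/\varepsilon_k$. Cauchy–Schwarz and $\sqrt{yy'}\le y/8+2y'$ give
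$$\big|\langle\hat f_{k+1}(x),s^\star-s\rangle-\Delta^\star(s)\big|\le\frac{\Delta^\star(s)}4+X,\qquad X=\frac{K\varepsilon_k}4+\frac{Z_k}8+\frac{2KD_k}{\varepsilon_k}.$$
Applying this to $s$ and to the new greedy action yields
$$\tfrac34\Delta^\star(s)-X\le\Delta_{k+1}(s)\le\tfrac54\Delta^\star(s)+2X.$$
Hence $Z_{k+1}\le2X$, and $\mathbb EZ_{k+1}\le\mathbb EZ_k/4+O(\varepsilon_k)$. Since $Z_1\le A$ and $\varepsilon_k\le\sqrt2\,\varepsilon_{k+1}$, we obtain $\mathbb EZ_k\lesssim\varepsilon_k$. A round of epoch $k$ has expected regret at most $(A/2+2K)\varepsilon_k+\mathbb EZ_k$. Summing over epochs proves the theorem. ∎

## D Lower Bounds for Per-arm Learners

### D.1 A planted product class

Fix a joint law for $(\theta,r)\in[0,1]^A\times[0,1]^A$, with $\theta$ finitely supported and $\mathbb E[r\mid\theta]=\theta$. Contexts are uniform on $[T^2]$. The vectors $f^\star(x)$ are independent copies of $\theta$, and $r_t$ is drawn from the law of $r$ given $\theta=f^\star(x_t)$.

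Partition the arms into blocks $B_1,\dots,B_k$. Let $f_j^\star$ be the restriction of $f^\star$ to block $j$, and let $\mu_j$ be its law. Each block has a list $F_j=(f_{j,1},\dots,f_{j,n})$, where $n=\lfloor N^{1/k}\rfloor$. The class is $\mathcal F=F_1\times\dots\times F_k$, and its members are named by index tuples. We compare two distributions.

- Under $P_0$, the entries $f_{j,i}\sim\mu_j$ are independent of each other and of $f^\star$.
- Under $P_1$, we also draw a uniform $i^\star\in[n]$ and overwrite $f_{j,i^\star}$ by $f_j^\star$ for every $j$. Thus $f^\star\in\mathcal F$.

A *list query* asks for an arbitrary Boolean function of one list.

**Lemma 4.** Suppose each coordinate of $\theta$ takes at most $R$ values and $N\ge3$. The oracles of Definition 2 have a valid implementation in which $Q$ calls use $O(Q\log(AQRN))$ list queries, with an absolute constant.

*Proof.* An evaluation returns one of $R$ values and depends on one list. Empirical risk minimization separates over blocks and returns one index per list.

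For online regression, run exponential weights on each list, using the part of the loss belonging to its block. Each part is normalized, so the total regret is at most $2k\log n\le2\log N$. Round the predictions for batch $j$ to a grid of width $1/(8Aj^2)$. A normalized loss has weights at most four and is $4$-Lipschitz in each coordinate, so rounding adds less than one to the regret. Each rounded prediction has $O(\log(AQ))$ bits and depends on one list. ∎

The contexts are distinct with probability at least $1/2$. Since regret is nonnegative, we condition on a sequence of distinct contexts, losing a factor of two. We also fix the learner's random seed. A regret bound under $P_1$ then yields a fixed hard instance by averaging.

The learner's *view* $\Pi$ consists of its observations and the answers to its queries. Define the mutual information
$$\iota_j(s)=I(\theta_{B_j};M_sr).$$

**Lemma 5 (Decoupling).** If the learner makes at most $\sqrt n$ list queries, the laws of $(f^\star,\Pi)$ under $P_0$ and $P_1$ have total variation distance at most
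$$\frac4{\log n}\sum_{j=1}^k\Big(\log2+\mathbb E_0\sum_{t=1}^T\iota_j(s_t)\Big).$$

*Proof.* Pad the answer string $\tau$ to length $q=\lfloor\sqrt n\rfloor$. Let $\omega=(f^\star,r_1,\dots,r_T)$, and under $P_0$ draw an unused uniform index $i^\star$. Then $(\omega,i^\star)$ has the same law under both distributions.

*Step 1: the likelihood ratio factorizes.* The pair $(\omega,\tau)$ determines $\Pi$, which determines all queries. Let $R_j(\Pi)$ be the set of lists that give the recorded answers to the queries addressed to list $j$. Then
$$P_0(\tau\mid\omega,i^\star)=\prod_j\mu_j^n(R_j),\qquad P_1(\tau\mid\omega,i^\star)=\prod_j\mu_j^n(R_j\mid f_{j,i^\star}=f_j^\star).$$
For views that are possible under $P_0$, define
$$g_{j,i}(\phi,\Pi)=\frac{\mu_j^n(R_j\mid f_{j,i}=\phi)}{\mu_j^n(R_j)},\qquad\Psi_j(\phi,\Pi)=\frac1n\sum_{i=1}^n\big(1-g_{j,i}(\phi,\Pi)\big)_+\in[0,1].$$
The total variation distance is at most
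$$\mathbb E_0\Big(1-\prod_jg_{j,i^\star}(f^\star_j,\Pi)\Big)_+\le\sum_j\mathbb E_0\Psi_j(f_j^\star,\Pi).\tag{8}$$
Each term on the right involves only one block of $f^\star$.

*Step 2: $\Psi_j$ is small at an independent function.* Fix $\Pi$. By Bayes' rule, $g_{j,i}(\cdot,\Pi)$ is the density, relative to $\mu_j$, of the $i$-th marginal of $\mu_j^n(\cdot\mid R_j)$. The relative entropies of these marginals sum to at most $\log(1/\mu_j^n(R_j))$. Pinsker's and Jensen's inequalities give
$$\mathbb E_{\phi\sim\mu_j}\Psi_j(\phi,\Pi)\le\sqrt{\frac{\log(1/\mu_j^n(R_j))}{2n}}.$$
Moreover, $\mathbb E_0\log(1/\mu_j^n(R_j))\le\mathbb E_0\log(1/P_0(\tau\mid\omega))\le q\log2$. So $\Psi_j$ has mean at most $n^{-1/4}$ when $\phi\sim\mu_j$ is independent of $\Pi\sim P_0$.

*Step 3: change of measure.* Take $\lambda=\frac14\log n$, so that $\exp(\lambda y)\le1+n^{1/4}y$ on $[0,1]$. The Donsker–Varadhan inequality and Step 2 give
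$$\lambda\,\mathbb E_0\Psi_j(f_j^\star,\Pi)\le I_0(f_j^\star;\Pi)+\log2.\tag{9}$$
Under $P_0$, the lists $F=(F_1,\dots,F_k)$ are independent of $f^\star$. The view is a function of $(F,o_1,\dots,o_T)$, and $s_t$ is a function of $(F,o_{<t})$. Since the contexts are distinct, $(f^\star(x_t),r_t)$ is independent of $F$, $o_{<t}$ and the other values of $f^\star$, taken jointly. Hence
$$I_0(f_j^\star;\Pi)\le\sum_tI_0(f_j^\star;o_t\mid F,o_{<t})=\mathbb E_0\sum_t\iota_j(s_t).$$
Combining this with (8) and (9) proves the lemma. ∎

### D.2 Masking a signal

Write $\chi^2(X;Y)$ for the chi-squared divergence of the joint law from the product of its marginals. It is at least $I(X;Y)$ and satisfies the data processing inequality.

**Lemma 6.**

(a) If $X$ and $Y$ are independent given a uniform sign $\sigma$, then $\chi^2(X;Y)=\chi^2(X;\sigma)\,\chi^2(\sigma;Y)$.

(b) Let $\xi$ have density $\varphi^2$ on $\mathbb R^A$ or on $\mathbb Z$, and let $X$ be independent of $\xi$ and finitely supported. Suppose $|\varphi(y-x)-\varphi(y-x')|\le\delta$ for all $y$ and all values $x,x'$ of $X$. If $X+\xi$ is supported on a set of measure $\Lambda$, then $\chi^2(X;X+\xi)\le2\delta^2\Lambda$.

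*Proof.* For (a), the density of $(X,Y)$ relative to the product law is $1+\mathbb E[\sigma\mid X]\,\mathbb E[\sigma\mid Y]$, and $\chi^2(X;\sigma)=\mathbb E\big[\mathbb E[\sigma\mid X]^2\big]$.

For (b), let $Z=\varphi(y-X)$ and let $Z'$ be an independent copy. The divergence is the integral over $y$ of $\mathrm{Var}(Z^2)/\mathbb EZ^2$, and
$$\mathrm{Var}(Z^2)=\tfrac12\mathbb E\big[(Z-Z')^2(Z+Z')^2\big]\le2\delta^2\,\mathbb EZ^2.\qquad∎$$

For an integer $J\ge1$, a *$J$-mask* is an integer random variable $U$ with
$$\Pr(U=y)=(J-|y|)_+^2/C_J,\qquad C_J=(2J^3+J)/3.$$
Lemma 6(b), with $\delta=2/\sqrt{C_J}$ and $\Lambda\le3J$, gives
$$\chi^2(\sigma;\sigma+U)\le36/J^2.\tag{10}$$

### D.3 Proof of Theorem 4

**The construction.** Let each arm be its own block. Fix a pair $e$ with label $\alpha$ and a point $\theta_0\in(0,1)^A$ whose only maximizers are the two actions of $e$. Write $v=v_e$ and $V=V_e$.

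Choose a direction $\zeta$ with $\langle\zeta,v\rangle=1$ that is orthogonal to the subspace in the second column below. This is possible because, by (1), $v$ is not in that subspace. The last two columns are verified afterwards.

| $\alpha$ | $\zeta$ orthogonal to | $H$ | $J$ | $\iota_a(s)$, $s\in e$ | $\iota_a(s)$, $s\notin e$ |
|---|---|---|---|---|---|
| 1/2 | $\{0\}$ | none | 1 | $O(\varepsilon^2)$ | $O(\varepsilon^2)$ |
| 3/5 | $\mathrm{id}(V)$ | $V$ | $\lceil\varepsilon^{-1/4}\rceil$ | $O(\varepsilon^{5/2})$ | $O(\varepsilon^{3/2})$ |
| 2/3 | $V$ | none | 1 | 0 | $O(\varepsilon^2)$ |
| 3/4 | $\mathrm{id}(W)$ | $W$ | $\lfloor c_0/\varepsilon\rfloor$ | $O(\varepsilon^4)$ | $O(\varepsilon^4)$ |
| 4/5 | $V+\mathrm{id}(W)$ | $W$ | $\lfloor c_0/\varepsilon\rfloor$ | 0 | $O(\varepsilon^4)$ |
| 1 | $W$ | none | 1 | 0 | 0 |

In the three rows with a subspace $H$, we have $v\in H$ and $\zeta\perp\mathrm{id}(H)$. Thus every $a\in\mathrm{supp}(\zeta)$ has $\mathbf 1_a\notin H$, and there is $w^a\in H^\perp$ with $w^a(a)=\zeta(a)$. In the other rows set $w^a=0$.

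Let $\varepsilon=c_1(\log N/T)^{1-\alpha}\le c_1$, and define
$$\theta=\theta_0+\varepsilon\Big(\sigma\zeta+\sum_{a\in\mathrm{supp}(\zeta)}U_aw^a\Big),\qquad r=\theta+\xi.$$
Here $\sigma$ is a uniform sign and the $U_a$ are $J$-masks. The noise $\xi$ has a fixed symmetric density $\varphi^2$, where $\varphi$ is Lipschitz and supported in $[-c_0,c_0]^A$. All these variables are independent.

We have $\|\theta-\theta_0\|_\infty\lesssim\varepsilon J$. Choose $c_0$ small, and then $c_1$ small enough that $J\ge1$ and $\varepsilon J\le c_0$. Then $\theta,r\in[0,1]^A$, and every action outside $e$ has a gap bounded below by a constant. Since $w^a\perp v$, we have $\langle\theta,v\rangle=\varepsilon\sigma$. So $\sigma$ determines which action of $e$ is optimal, with gap $\varepsilon$.

**Information per round.** The last two columns follow from three observations.

1. For every action, Lemma 6(b) gives $\iota_a(s)\le\chi^2(\theta;r)\lesssim(\varepsilon J)^2$.
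2. If $V_s\subseteq H$, then $M_sr$ is a function of $\varepsilon\sigma\zeta+\xi$. So $\chi^2(\sigma;M_sr)\lesssim\varepsilon^2$, and $M_sr$ is independent of $\theta(a)$ given $\sigma$. If $\zeta(a)=0$, then $\theta(a)$ is independent of $\sigma$. Otherwise $\theta(a)$ is a function of $\sigma+U_a$ and the other masks. Lemma 6(a) and (10) give $\iota_a(s)\lesssim\varepsilon^2/J^2$.
3. If $V_s$ is orthogonal to $\zeta$ and to every $w^a$, then $\iota_a(s)=0$.

**Regret.** Modify the learner so that, after $\lceil\varepsilon T\rceil$ plays outside $e$, it always plays a fixed action of $e$. For $\alpha<1$, the table gives, for every arm $a$,
$$\sum_t\iota_a(s_t)\lesssim1+T\varepsilon^{1/(1-\alpha)}\le1+c_1^2\log N,$$
with a constant independent of $c_1$. For $\alpha=1$ the sum is zero.

The number of calls and the horizon are at most $(2n)^{1/4}$. Each coordinate of $\theta$ takes at most $2(2J)^A$ values, where $J=O(T)$. By Lemma 4, the learner uses $O(n^{1/4}\log n)\le\sqrt n$ list queries for large $N$. Since $\log N\le2A\log n$, Lemma 5 bounds the total variation distance by $1/6$ once $c_1$ is small and $N_0$ is large.

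Under $P_0$, the action $s_t$ is independent of $f^\star(x_t)$, so it is optimal with probability at most $1/2$. By Markov's inequality, the modified learner makes at least $T/4$ suboptimal plays with probability at least $1/3$. Under $P_1$ this event has probability at least $1/6$.

On this event, either the modification never takes effect and the original learner makes the same plays, or the original learner plays outside $e$ at least $\varepsilon T$ times. In both cases its regret is $\Omega(\varepsilon T)=\Omega(T^\alpha(\log N)^{1-\alpha})$. ∎

### D.4 Proof of Theorem 5

**The construction.** Use two blocks, consisting of the first halves and the second halves of all paths. Let
$$\varepsilon=c_1\sqrt d\,(\log N/T)^{1/4},\qquad J=\lfloor1/(8\varepsilon)\rfloor,\qquad\pi=1/d.$$
For $c_1\le1/16$, we have $\varepsilon\le1/16$ and $J\ge2$.

Independently for each path, draw a $J$-mask $U$ and a bit $\beta$. Given $U$, the bit equals one with probability $\pi$ if $U<J-1$, and is zero otherwise. Arms in the first half have mean $\frac12+\varepsilon(U+\beta)$, and arms in the second half have mean $\frac12-\varepsilon U$.

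Draw a sign $\nu$ with conditional mean $2\varepsilon\beta$, and add the noise $\nu/4-\varepsilon\beta/2$ to every arm of the path. This noise has conditional mean zero, and all rewards lie in $[0,1]$. The path has mean reward $m/2+m\varepsilon\beta/2$, and its observed total is $m/2+m\nu/4$.

**Information per round.** Paths are independent, so the information about a block is $I(Y;\nu)$, where $Y=U+\beta$ or $Y=U$. Since $\nu$ is a sign,
$$I(Y;\nu)\le\chi^2(Y;\nu)=\frac{\mathrm{Var}(\mathbb E[\nu\mid Y])}{1-(\mathbb E\nu)^2}\le5\varepsilon^2\,\mathbb E\big(\mathbb E[\beta\mid Y]-\pi\big)^2.$$
For $Y=U$, the last expectation is $\pi^2/C_J$.

For $Y=U+\beta$, let $p$ be the mass function of $U$. We have $|Y|<J$, and $\Pr(Y=y)\ge p(y)/2$. The difference
$$\Pr(Y=y,\beta=1)-\pi\Pr(Y=y)$$
equals $\pi(1-\pi)(p(y-1)-p(y))$ for $y<J-1$, and $\pi(3-4\pi)/C_J$ for $y=J-1$. In both cases its absolute value is at most $3\pi(J-|y|)/C_J$. Therefore
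$$\mathbb E\big(\mathbb E[\beta\mid Y]-\pi\big)^2\le\frac{18\pi^2(2J-1)}{C_J}\le\frac{54\pi^2}{J^2}.$$
Each block thus has total information $O(T\varepsilon^4/d^2)=O(c_1^4\log N)$.

**Regret.** Here $n=\lfloor\sqrt N\rfloor$, and each coordinate of $\theta$ takes at most $2J=O(T)$ values. Lemma 4 gives $O(N^{1/8}\log N)\le\sqrt n$ list queries for large $N$. Lemma 5 bounds the total variation distance by $1/12$ for suitable absolute constants $c_1$ and $N_0$.

Each path has $5\pi/6\le\Pr(\beta=1)\le\pi$. Under $P_0$, the played path has $\beta=0$ while another has $\beta=1$ with probability at least
$$(1-\pi)\big(1-(1-5\pi/6)^{d-1}\big)\ge\tfrac12\big(1-\exp(-5/12)\big)\ge\tfrac16.$$
Under $P_1$, the expected fraction of such rounds is therefore at least $1/12$. Each costs $m\varepsilon/2$, so the expected regret is $\Omega(m\varepsilon T)$, as claimed. ∎

## E Exponents of the Running Examples

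With semi-bandit feedback, $V_e$ contains $\mathbf 1_a$ for every arm of either action, so $\alpha=1/2$. With no feedback, $\alpha=1$. Whenever the learner observes at least its own total reward, $v_e\in V_e$, so only $1/2$, $3/5$ and $3/4$ are possible.

- **Unordered $m$-sets.** Neighbors differ by one swap and share an arm, so their span contains no basis vector. Appendix B shows that $W=\mathbb R^A$. Hence $\alpha=3/5$.
- **Ordered slates.** Adding one to all arms at one position and subtracting one from all arms at another leaves every total unchanged. Thus $\mathrm{id}(W)=\{0\}$ and $\alpha=3/4$.
- **Paths.** At an internal vertex, the vector equal to $1$ on entering edges and $-1$ on leaving edges is orthogonal to $W$. Every edge of a path touches such a vertex, so $\alpha=3/4$. The same argument applies if the learner also sees subtotals between checkpoint vertices, provided some edge on which two neighbors differ touches an internal vertex that is not a checkpoint.
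- **Pairwise comparisons.** Neighbors have the form $\{a,c\}$ and $\{a',c\}$, so $v_e=\mathbf 1_a-\mathbf 1_{a'}\in V_e$. The all-ones vector is orthogonal to $W$, so $\mathrm{id}(W)=\{0\}$ and $\alpha=3/4$.
- **Paid feedback.** The only neighbor pair is $\{\mathbf 1_1,\mathbf 1_2\}$, and $V_e=\{0\}$. Paid labels give $W=\mathbb R^2$ and $\alpha=2/3$. Paid comparisons give $W=\mathrm{span}(v_e)$ and $\mathrm{id}(W)=\{0\}$, so $\alpha=4/5$.
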